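\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\title{How non-minimal can a stable fixed point of a\\ competitive threshold-linear network be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
A fixed point of a threshold-linear network (TLN) is \emph{non-minimal} if its support properly contains the support of another fixed point. Geneson (2025) showed that stable fixed points can be non-minimal, disproving a conjecture of Curto, Geneson and Morrison. We determine exactly how far minimality can fail in nondegenerate competitive TLNs. The largest number of fixed point supports contained in a stable support of size $n$, counting unstable supports and the support itself, is $2^n-n$ when $n$ is odd and $(2^{n/2}-1)^2-2\lfloor n/4\rfloor$ when $n$ is even. So stability rules out only linearly many subsets in the odd case, but exponentially many in the even case. Both maxima are attained on open sets of weight matrices with uniform input. The even case rests on a topological obstruction, which also shows that a nondegenerate competitive TLN on $n$ neurons with any stable support of even size has at most $(2^{\lfloor n/2\rfloor}-1)(2^{\lceil n/2\rceil}-1)$ fixed points. This bound is sharp as well.
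\end{abstract}

\section{Introduction}
Threshold-linear networks (TLNs) are a standard model of recurrent neural activity, in which stable fixed points represent stored patterns. A basic problem is to understand how the presence of one stable fixed point restricts the others. In symmetric networks, the supports of stable fixed points form an antichain \cite{cm}. Curto et al.\ \cite{cgm0} conjectured that even without symmetry, no proper subset of a stable support can support a fixed point of any kind.

Geneson \cite{g} refuted this conjecture with a competitive network on three neurons, and proved that two neurons are not enough. That network has three fixed points, so the uncoupled copies used in \cite{g} give stable supports of size $n=3k$ which contain $3^{n/3}$ fixed point supports. Nested stable equilibria had been found earlier in Lotka--Volterra systems by Hong and Pego \cite{hp}, who also showed that they cannot occur when the larger equilibrium is internally $D$-stable. The possible families of supports on three neurons are classified in \cite{clm}, and the related target-free clique conjecture was recently disproved in \cite{g6}. These results leave open how much of the minimality conjecture survives: how many of its own subsets must a stable support rule out?

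We answer this question for every size. Let $M(n)$ be the largest number of fixed point supports $\tau\subseteq\sigma$, where $\sigma$ ranges over all stable supports of size $n$ in nondegenerate competitive TLNs. For these networks, the conjecture asserted that $M(n)=1$. We prove in Theorem~\ref{thm:main} that
\begin{equation}\label{eq:main}
M(n)=
\begin{cases}
2^n-n, & n \text{ odd},\\[2pt]
(2^{n/2}-1)^2-2\lfloor n/4\rfloor, & n \text{ even}.
\end{cases}
\end{equation}
The sequence begins $1,1,5,7,27,47,121,221$. In particular, the fraction of subsets of a stable support which support fixed points can tend to $1$. For odd $n$, the only exceptions can be the members of a single chain. For even $n$, there are always at least $2^{n/2+1}-2$ nonempty exceptions.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:example} gives an extremal network on three neurons. In Section~\ref{sec:levels}, we show that a stable support rules out a subset of every smaller size. In Section~\ref{sec:twisted}, we show that a single fixed point $\tau$ of index $(-1)^{|\tau|}$ rules out exponentially many supports. In Section~\ref{sec:even}, we combine these results into the exact upper bound for even $n$. The matching constructions are in Section~\ref{sec:construct}. Section~\ref{sec:ctln} gives an application to combinatorial TLNs, and Section~\ref{sec:conclusion} lists some open problems.

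\section{Preliminaries: Fixed Points and Their Indices}\label{sec:prelim}
A TLN $(W,b)$ on the neurons $[n]=\{1,\dots,n\}$ is the system
\[
\dot x=-x+[Wx+b]_+ .
\]
It is \textbf{competitive} if $W_{ii}=0$, $W_{ij}\le 0$ and $b_i\ge 0$ for all $i,j$. We write $A=I-W$, and $A_\tau$ for the principal submatrix on $\tau$, with $\det A_\varnothing=1$. The all-ones vector and matrix are $\one$ and $J$. As in \cite[Definition 2.3]{cgm}, the network is \textbf{nondegenerate} if $b\neq 0$, every $A_\tau$ is invertible, and $A_\tau^{-1}b_\tau$ has no zero coordinate whenever $b_\tau>0$. These conditions hold generically. (The last one is not imposed in \cite{g}.)

The support of a fixed point $x$ is $\{i:x_i>0\}$, and $\FP=\FP(W,b)$ is the family of supports of fixed points. A nonempty subset of $[n]$ which is not in $\FP$ is \textbf{missing}. The \textbf{index} of $\tau\in\FP$ is the sign of $\det A_\tau$. We will use the parity theorem \cite[Theorem 2.6]{cgm}, which says that $|\FP|$ is odd for every nondegenerate competitive TLN.

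A support $\sigma\in\FP$ is \textbf{stable} if all eigenvalues of $A_\sigma$ have positive real part. If $[n]$ is stable, then $\det(\lambda I+A)$ has positive coefficients, that is,
\begin{equation}\label{eq:coeff}
E_k(A):=\sum_{|\tau|=k}\det A_\tau>0\qquad(0\le k\le n).
\end{equation}

A neuron with $b_i=0$ belongs to no support, and deleting it does not change $\FP$. Also, a support contained in $\sigma$ remains a support when the neurons outside $\sigma$ are deleted. Hence $M(n)$ is the maximum of $|\FP|$ over nondegenerate competitive TLNs on $n$ neurons in which $b>0$ and $[n]$ is a stable support. \emph{In Sections~\ref{sec:levels}--\ref{sec:even}, all networks are nondegenerate and competitive, and we assume without loss of generality that $b>0$.}

In such a network, let $x^\tau$ be the vector which equals $A_\tau^{-1}b_\tau$ on $\tau$ and $0$ elsewhere, and let $z^\tau=Ax^\tau-b$. Then $z^\tau$ vanishes on $\tau$. We abbreviate $\tau\cup\{i\}$ and $\tau\setminus\{i\}$ to $\tau+i$ and $\tau-i$. For $i\notin\tau$, the Schur complement formula gives
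\begin{equation}\label{eq:schur}
(\det A_{\tau+i})\,x_i^{\tau+i}=-(\det A_\tau)\,z_i^\tau ,
\end{equation}
so $z^\tau_i\ne0$. Thus $\tau\in\FP$ if and only if $x^\tau$ is positive on $\tau$ and $z^\tau$ is positive off $\tau$. Equation \eqref{eq:schur} also gives the alternation rule of \cite{cgm}: if $\tau$ and $\tau+i$ are both in $\FP$, then their indices are opposite.

\section{Example: A Stable Support on 3 Neurons Containing 5 Supports}\label{sec:example}
Take $b=\one$ and
\[
W=-\begin{bmatrix}0&1.1&1.02\\ 0.2&0&1.2\\ 1.2&1.1&0\end{bmatrix}.
\]
Substitution shows that the following five vectors are fixed points:
\[
(0,1,0),\qquad(0,0,1),\qquad\tfrac1{56}(5,0,50),\qquad\tfrac1{16}(0,10,5),\qquad\tfrac1{111}(5,50,50).
\]
We have $\det(\lambda I+A)=\lambda^3+3\lambda^2+0.236\lambda+0.0444$. Since $3\cdot0.236>0.0444$, the Routh--Hurwitz criterion shows that $\{1,2,3\}$ is stable. The missing sets are $\{1\}$ and $\{1,2\}$. We will see that for every odd $n$, the missing sets can be exactly $[1],[2],\dots,[n-1]$.

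\section{A missing set of every size}\label{sec:levels}
The example misses one singleton and one pair. The next proposition shows that this is unavoidable, and it gives the upper bound in \eqref{eq:main} for odd $n$.

\begin{proposition}\label{prop:levels}
If $[n]$ is a stable support of a nondegenerate competitive TLN, then there is a missing set of size $k$ for every $1\le k\le n-1$. In particular, $M(n)\le 2^n-n$.
\end{proposition}

\begin{proof}
Suppose that every $k$-set is in $\FP$. We first show that all $k$-sets have the same index. If not, there are $k$-sets of the form $\rho+i$ and $\rho+j$ with opposite indices. By \eqref{eq:schur}, $z^\rho_i$ and $z^\rho_j$ have opposite signs, so we can choose $y_i,y_j>0$ with $y_iz^\rho_i+y_jz^\rho_j=0$. Since $A_\rho$ is invertible, these two numbers extend to a vector $y$ supported in $\rho+i+j$ for which $v=A^Ty$ vanishes on $\rho$. Then $y\cdot b=v\cdot x^\rho-y\cdot z^\rho=0$, and therefore
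\[
v\cdot x^\tau=y\cdot z^\tau\qquad\text{for every }\tau .
\]
Taking $\tau=\rho+i$ gives $v_ix_i^\tau=y_jz_j^\tau>0$, so $v_i>0$. Similarly $v_j>0$. Since $y\cdot b=0$ and $b>0$, there is some $l\in\rho$ with $y_l<0$. For the $k$-set $\tau=\rho-l+i+j$, we obtain the contradiction
\[
0<v_ix_i^\tau+v_jx_j^\tau=y_lz_l^\tau<0 .
\]

By \eqref{eq:coeff}, the common index of the $k$-sets is $+1$, and some $(k+1)$-set $\sigma$ has $\det A_\sigma>0$. Since $A$ is nonnegative and $b>0$, we have $x_i^\sigma>0$ for some $i\in\sigma$. With $\tau=\sigma-i$, the left side of \eqref{eq:schur} is positive and the right side is negative, a contradiction.
\end{proof}

\section{Twisted fixed points}\label{sec:twisted}
If every nonempty set is a support, then the alternation rule shows that each $\tau$ has index $(-1)^{|\tau|-1}$. In any network, call $\tau\in\FP$ \textbf{twisted} if it has the other index $(-1)^{|\tau|}$. Stable supports have index $+1$, so \emph{every stable support of even size is twisted}. We show in this section that one twisted support forces exponentially many sets to be missing.

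We read the index as an orientation, as Shapley \cite{shapley} did for bimatrix games; see \cite{its} for another use of the index to bound numbers of equilibria. We then compare two orientations by a carrier argument in a deleted join. All homology is reduced, with rational coefficients. We need two standard facts \cite{bjorner,bt}. The first is the join formula
\[
\tilde H_{s-1}(\Delta*\Delta')\cong\bigoplus_{p+q=s}\tilde H_{p-1}(\Delta)\otimes\tilde H_{q-1}(\Delta').
\]
The second is Alexander duality: if $\Delta$ is a simplicial complex with vertices in an $s$-set $T$, and $\Delta^\vee=\{Z\subseteq T:T\setminus Z\notin\Delta\}$, then $\tilde H_i(\Delta)\cong\tilde H^{s-i-3}(\Delta^\vee)$.

Give each neuron two labels, $i$ for ``on'' and $\bar i$ for ``off'', and let the bar operation exchange them. A \textbf{pattern} is a set $T$ of labels with $T\cap\bar T=\varnothing$. Each $\tau\subseteq[n]$ determines the pattern
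\[
F(\tau)=\{i:i\in\tau\}\cup\{\bar i:i\notin\tau\}.
\]
Let $\mathcal F=\FP\cup\{\varnothing\}$, and let $\Gamma$ be the simplicial complex whose facets are the $F(\tau)$ with $\tau\in\mathcal F$. Write $\Gamma[T]=\{X\in\Gamma:X\subseteq T\}$.

\begin{proposition}\label{prop:homology}
If there is a twisted support, then there are a pattern $T$ and integers $p,q\ge1$ with $p+q=|T|$ such that $\tilde H_{p-1}(\Gamma[T])\ne0$ and $\tilde H_{q-1}(\Gamma[\bar T])\ne0$.
\end{proposition}

\begin{proof}
Let $V$ be the space of linear forms in $(x,t)\in\R^n\times\R$. Attach a form to each label by
\[
f_i=(Ax)_i-tb_i,\qquad f_{\bar i}=x_i ,
\]
and let $g$ be the sum of all $2n$ forms. Put $v^\tau=(x^\tau,1)$ for $\tau\in\FP$, and $v^\varnothing=(0,-1)$. For every $\tau\in\mathcal F$, the value $f_\lambda(v^\tau)$ is zero if $\lambda\in F(\tau)$ and positive otherwise. In particular $g(v^\tau)>0$.

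For $\tau\in\mathcal F$, let $r_i^\tau=-f_i$ if $i\in\tau$ and $r_i^\tau=f_{\bar i}$ if $i\notin\tau$. Let $N_\tau$ be the matrix with rows $r_1^\tau,\dots,r_n^\tau,g$. Replacing its last column by $N_\tau v^\tau=(0,\dots,0,g(v^\tau))^T$ multiplies the determinant by the last coordinate of $v^\tau$, and the result is $g(v^\tau)(-1)^{|\tau|}\det A_\tau$. Hence every $N_\tau$ is invertible, and
\begin{equation}\label{eq:orient}
\det N_\varnothing<0,\qquad \det N_\sigma>0\quad\text{if $\sigma$ is twisted.}
\end{equation}

Let $\mathcal K$ be the deleted join of $\Gamma$. Its faces are the sets $(X\times\{+\})\cup(Y\times\{-\})$, where $X,Y\in\Gamma$ are disjoint. Define $\Psi:|\mathcal K|\to V/\R g$ by sending $(\lambda,\pm)$ to $\pm f_\lambda$ and extending affinely on each face. We claim that $\Psi$ never vanishes. Suppose that
\[
\sum_{\lambda\in X}\alpha_\lambda f_\lambda-\sum_{\lambda\in Y}\beta_\lambda f_\lambda=cg
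\]
for some disjoint $X,Y\in\Gamma$ and some $\alpha_\lambda,\beta_\lambda\ge0$. After exchanging $X$ and $Y$ if necessary, we may assume that $c\ge0$. Choose $\tau\in\mathcal F$ with $X\subseteq F(\tau)$. Evaluating at $v^\tau$ shows that $c=0$ and that $\beta_\lambda=0$ for $\lambda\notin F(\tau)$. The forms labeled by $F(\tau)$ are linearly independent, so all coefficients vanish. This proves the claim.

The patterns form the boundary complex $S$ of the $n$-dimensional cross-polytope, where we place $\bar i$ at $e_i$ and $i$ at $-e_i$. For $\tau\in\mathcal F$, define a simplicial map $\varphi_\tau:S\to\mathcal K$ by
\[
\varphi_\tau(\lambda)=\begin{cases}(\lambda,+),&\lambda\in F(\tau),\\ (\bar\lambda,-),&\lambda\notin F(\tau).\end{cases}
\]
Then $\Psi\circ\varphi_\tau$ is the restriction of the linear isomorphism $\R^n\to V/\R g$ which takes $e_i$ to $r_i^\tau$. Let $\sigma$ be twisted. By \eqref{eq:orient}, the maps $\Psi\circ\varphi_\varnothing$ and $\Psi\circ\varphi_\sigma$ have opposite degrees $\pm1$ about the origin. So $\varphi_\varnothing$ and $\varphi_\sigma$ induce different maps on homology.

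On the other hand, both maps send each face $T$ of $S$ into the subcomplex $\mathcal K_T=\Gamma[T]*\Gamma[\bar T]$ of $\mathcal K$, and $\mathcal K_T$ increases with $T$. Suppose that $\tilde H_{|T|-1}(\mathcal K_T)=0$ for every nonempty pattern $T$. We can then construct a chain homotopy $P$ by induction on $|T|$, starting from $P(\varnothing)=0$. Indeed, $\varphi_\sigma(T)-\varphi_\varnothing(T)-P(\partial T)$ is a cycle of dimension $|T|-1$ in $\mathcal K_T$, and we let $P(T)$ be a chain in $\mathcal K_T$ with this boundary. This contradicts the previous paragraph.

Thus $\tilde H_{s-1}(\mathcal K_T)\ne0$ for some pattern $T$ of size $s\ge1$, and the join formula supplies $p$ and $q$. A complex on at most $s$ vertices has no homology in dimension $s-1$ or higher, so $p,q\le s-1$. Hence $p,q\ge1$.
\end{proof}

To turn this into a count, we use the fact that a cycle has many faces.

\begin{lemma}\label{lem:cycle}
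Let $q\ge1$, and let $\mathcal Z$ consist of all subsets of the $(q-1)$-sets that occur in a nonzero reduced $(q-2)$-cycle. Then $|\mathcal Z|\ge2^q-1$. If $q\ge2$, then either $\mathcal Z$ is the family of proper subsets of a $q$-set, or $|\mathcal Z|\ge(2^q-1)+(q-1)$.
\end{lemma}

\begin{proof}
The case $q=1$ is trivial, so let $q\ge2$. Each facet of $\mathcal Z$ has $q-1$ ridges (subsets of size $q-2$). Each of these lies in another facet, and different ridges give different facets. So there are at least $q$ facets.

If there are exactly $q$, then any two facets share a ridge, and no three share the same ridge. Fix two facets. Any other facet meets them in two different ridges, so it lies in their union, which is a $q$-set. This gives the first alternative.

Otherwise the number of facets is $\binom{x}{q-1}$ for some real $x>q$. By Lov\'asz's form of the Kruskal--Katona theorem \cite[Exercise 13.31]{lovasz}, they have at least $\binom xj$ subsets of size $j$. This exceeds $\binom qj$ for each $1\le j\le q-1$, which gives the second alternative.
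\end{proof}

\begin{theorem}\label{thm:twisted}
If a nondegenerate competitive TLN on $n$ neurons has a twisted support, and in particular if it has a stable support of even size, then
\[
|\FP|\le(2^{\lfloor n/2\rfloor}-1)(2^{\lceil n/2\rceil}-1).
\]
\end{theorem}

\begin{proof}
The bound increases with $n$, so deleting the neurons with $b_i=0$ is harmless. Take $T,p,q$ from Proposition~\ref{prop:homology}, and let $s=p+q$. By Alexander duality, $\Gamma[T]^\vee$ contains a nonzero $(q-2)$-cycle. Let $\mathcal Z_1$ be the family obtained from it as in Lemma~\ref{lem:cycle}. If $Z\in\mathcal Z_1$, then $T\setminus Z\notin\Gamma$, so the $2^{n-s}$ sets $\rho$ with $F(\rho)\cap T=T\setminus Z$ are all missing. These sets satisfy $|F(\rho)\cap T|\ge p+1$.

In the same way, a $(p-2)$-cycle in $\Gamma[\bar T]^\vee$ gives a family $\mathcal Z_2$ and $2^{n-s}|\mathcal Z_2|$ missing sets. These satisfy $|F(\rho)\cap\bar T|\ge q+1$, so $|F(\rho)\cap T|\le p-1$, and they are different from the previous ones. Therefore the number $\ell$ of missing sets satisfies
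\begin{equation}\label{eq:count}
\ell\ \ge\ 2^{n-s}\bigl(|\mathcal Z_1|+|\mathcal Z_2|\bigr)\ \ge\ 2^{n-s}(2^p+2^q-2).
\end{equation}
Since $q\ge1$, the last expression is at least $2^{n-q}+2^q-2\ge2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}-2$. The theorem follows from $|\FP|=2^n-1-\ell$.
\end{proof}

\section{Stable supports of even size}\label{sec:even}
Theorem~\ref{thm:twisted} is sharp, as we show in Section~\ref{sec:ctln}. When $n$ is even and the full support is stable, about $n/2$ further sets must be missing.

\begin{proposition}\label{prop:even}
For every $m\ge1$, we have $M(2m)\le(2^m-1)^2-2\lfloor m/2\rfloor$.
\end{proposition}

\begin{proof}
Let $n=2m$, and suppose that $[n]$ is a stable support. The case $m=1$ follows from Theorem~\ref{thm:twisted}, so let $m\ge2$. Since $|\FP|$ is odd, it suffices to prove that $|\FP|\le(2^m-1)^2-(m-1)$. Suppose for contradiction that this fails, which means that
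\[
\ell\le(2^{m+1}-2)+(m-2).
\]

If $s<n$ in \eqref{eq:count}, then $\ell\ge2(2^m+2^{m-1}-2)$. If $s=n$ and $p\ne q$, then $\ell\ge2^{m+1}+2^{m-1}-2$. Both values are too large, so $s=n$ and $p=q=m$. By Lemma~\ref{lem:cycle}, each $\mathcal Z_i$ must be the family of proper subsets of an $m$-set. Write $T=F(B)$ and $B^c=[n]\setminus B$. The missing sets found in the proof of Theorem~\ref{thm:twisted} then form two families
\[
\mathcal Q_1=\{B\mathbin\triangle Z:Z\subsetneq R_1\},\qquad
\mathcal Q_2=\{B^c\mathbin\triangle Z:Z\subsetneq R_2\},
\]
where $R_1,R_2\subseteq[n]$ have size $m$. Call the other missing sets \emph{extra}. There are at most $m-2$ of them. Put $\tau_1=B\mathbin\triangle R_1$ and $\tau_2=B^c\mathbin\triangle R_2$.

Every maximal chain of subsets of $[n]$ contains a missing set. Otherwise the index would alternate along the chain, starting from $+1$ at the singleton, and $[n]$ would have index $-1$. We now consider three cases.

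\emph{Case 1: $\tau_1=\tau_2\in\{\varnothing,[n]\}$.} The sets in $\mathcal Q_1\cup\mathcal Q_2$ have only $m$ different sizes. By Proposition~\ref{prop:levels}, there are at least $m-1$ extra sets, a contradiction.

\emph{Case 2: $\{\tau_1,\tau_2\}=\{\varnothing,[n]\}$.} By symmetry, assume that $\tau_1=\varnothing$. Then $R_1=R_2=B$, so every set in $\mathcal Q_1\cup\mathcal Q_2$ contains all or none of $B^c$. Order $B^c$ cyclically. For each of its $m$ rotations $(j_1,\dots,j_m)$, form a maximal chain by adding first $j_1$, then the elements of $B$, and then $j_2,\dots,j_m$. Each nonempty proper subset of $[n]$ in this chain meets $B^c$ in a nonempty proper arc which starts at $j_1$. So these chains avoid $\mathcal Q_1\cup\mathcal Q_2$, and any two share only $\varnothing$ and $[n]$. This gives $m$ extra sets, a contradiction.

\emph{Case 3: some $\tau_i$ is neither $\varnothing$ nor $[n]$.} Choose a maximal chain uniformly at random. For each $i$, the family $\mathcal Q_i\cup\{\tau_i\}$ is an interval $\{\rho:L\subseteq\rho\subseteq U\}$ with $|L|+|U^c|=m$. If $\tau_i\in\{\varnothing,[n]\}$, the chain meets $\mathcal Q_i$ with probability $1/2$. Otherwise $L$ and $U^c$ are nonempty, because $\varnothing$ and $[n]$ are not missing. The chain then meets the interval exactly when all of $L$ is added before any of $U^c$, which has probability $\binom m{|L|}^{-1}\le1/m$. Some chain meets the interval only in $\tau_i$: let it reach $\tau_i$ by adding an element of $L$ and leave by adding an element of $U^c$. So the probability of meeting $\mathcal Q_i$ is strictly less than $1/m\le1/2$.

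Each extra set lies on the chain with probability at most $1/n$. Hence the probability that the chain contains a missing set is strictly less than
\[
\frac12+\frac1m+\frac{m-2}{2m}=1,
\]
which is again a contradiction.
\end{proof}

\section{Networks attaining the bounds}\label{sec:construct}
We now show that the upper bounds are exact. We first replace stability by a sign condition on determinants. We then give a way to add two neurons which preserves this condition and loses only two supports.

\subsection*{From sign conditions to stability}
Let $C$ be any real $n\times n$ matrix, and call $(Cx)_i$ the \emph{cost} of $i$ at $x$. A nonempty set $\tau$ is \textbf{regular} for $C$ if both of the following hold:
\begin{itemize}
\item There is a unique vector $\xi^\tau$ which vanishes off $\tau$, has coordinate sum $1$, and gives all members of $\tau$ the same cost.
\item This vector is positive on $\tau$, and it gives every $i\notin\tau$ a strictly larger cost.
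\end{itemize}
Regularity is an open condition on $C$. It is unaffected by adding a multiple of $\one$ to a column, or by multiplying a column by a positive number. If $A=I-W$ has positive entries and $\tau$ is regular for $A$, then $\tau\in\FP(W,\one)$, since we can rescale $\xi^\tau$ to make the common cost equal to $1$.

For $0\le k<i\le n$ and a vector $\mu$ of positive weights, define
\[
s_{k,i}(C)=\det\begin{pmatrix}C_{[k]}&\one\\ C_{i,[k]}&1\end{pmatrix},\qquad
h_k(C,\mu)=\sum_{i>k}\mu_i\,s_{k,i}(C),
\]
where $C_{i,[k]}=(C_{i1},\dots,C_{ik})$ and $s_{0,i}=1$. We call $C$ \textbf{$\mu$-admissible} if $h_k(C,\mu)>0$ for all $0\le k<n$. The weights are needed only for an induction below. The next lemma adapts the separation of scales used by Fisher and Fuller \cite{ff}, in a way that keeps the diagonal of $W$ equal to zero.

\begin{lemma}\label{lem:realize}
Suppose that $C$ is $\one$-admissible. Among matrices with zero diagonal and negative off-diagonal entries, there is a nonempty open set of $W$ for which $(W,\one)$ is nondegenerate, $\FP(W,\one)$ contains every regular set of $C$, and $I-W$ has $n$ distinct positive eigenvalues.
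\end{lemma}

\begin{proof}
Adding multiples of $\one$ to columns does not change any $s_{k,i}$, so we may assume that $C$ has zero diagonal. For small $t>0$, the matrix
\[
A=J+C\,\mathrm{diag}(t,t^2,\dots,t^n)
\]
has positive entries, unit diagonal, and the same regular sets as $C$.

Expand the principal minors of $A$ of size $k+1$ by linearity in the columns. A nonzero term uses at most one column from $J$. The lowest possible power of $t$ is $t^{1+\dots+k}$, and it arises exactly when columns $1,\dots,k$ come from $C$ and one column $i>k$ comes from $J$. Writing $h_k=h_k(C,\one)$ and $h_{-1}=1$, we obtain
\[
E_j(A)=t^{j(j-1)/2}\bigl(h_{j-1}+O(t)\bigr)\qquad(0\le j\le n).
\]
Fix $0\le k<n$, and substitute $\lambda=t^ku$ in $\det(\lambda I-A)=\sum_j(-1)^jE_j(A)\lambda^{n-j}$. The exponent $j(j-1)/2+k(n-j)$ is smallest exactly at $j=k$ and $j=k+1$. After division by this power of $t$, the polynomial tends to
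\[
(-1)^ku^{n-k-1}(h_{k-1}u-h_k),
\]
which changes sign at $u=h_k/h_{k-1}>0$. So $A$ has a real eigenvalue asymptotic to $t^kh_k/h_{k-1}$ for each $k$. For small $t$, these $n$ eigenvalues are positive and distinct.

All of these properties persist under small changes of $W=I-A$. Degeneracy is the vanishing of one of finitely many polynomials in the off-diagonal entries of $W$, none of which vanishes at $W=0$. Removing their zero sets leaves a nonempty open set.
\end{proof}

\subsection*{Adding two neurons}
Geneson \cite{g} enlarges networks with copies of neurons that have no outgoing weights. We use copies that compete with the original neurons, so that the number of supports multiplies.

\begin{lemma}\label{lem:split}
Let $w\in[n]$, $q=n+1$ and $r=n+2$. Define $\pi:[n+2]\to[n]$ by $\pi(q)=w$, $\pi(r)=n$, and $\pi(i)=i$ for $i\le n$. Let $\mu'$ be positive weights on $[n+2]$, and put $\mu_j=\sum_{\pi(i)=j}\mu'_i$. Suppose that $C$ is a $\mu$-admissible $n\times n$ matrix for which $[n]$ is regular. Then there is a $\mu'$-admissible $(n+2)\times(n+2)$ matrix $C'$ such that $\rho\subseteq[n+2]$ is regular for $C'$ whenever $\pi(\rho)$ is regular for $C$ and $\rho\notin\{[n],[n+1]\}$.
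\end{lemma}

\begin{proof}
Write $\xi=\xi^{[n]}$, and consider the linear form
\[
\gamma(x)=\sum_{i=1}^n\bigl((Cx)_i-(Cx)_w\bigr).
\]
We have $\gamma(\xi)=0$, while $\gamma(\xi^\tau)>0$ for every regular $\tau\ne[n]$ containing $w$. Choose $K$ so that $K\gamma(\xi^\tau)>1$ for all such $\tau$ and $K\xi_n>2$. Then choose $L$ so that $L\xi^\tau_w>K\gamma(\xi^\tau)+K$ for every regular $\tau$ containing $w$. In particular, $L>K>2$. Finally choose $\delta>0$ with $\delta\mu'_r\xi_n<\mu'_q\xi_w$.

For $y\in\R^{n+2}$, define $x\in\R^n$ by $x_j=\sum_{\pi(i)=j}y_i$. For small $\varepsilon>0$, define $C'$ by
\[
(C'y)_i=(Cx)_{\pi(i)}+\varepsilon G_i(y),
\]
where $G_i=0$ for $i\le n$, and
\[
G_q(y)=K\gamma(x)+Ky_r-y_w-Ly_q,\qquad G_r(y)=\delta(y_n-y_r).
\]

\emph{Regularity.} Let $\rho\notin\{[n],[n+1]\}$, and suppose that $\tau=\pi(\rho)$ is regular. Choose one representative in $\rho$ from each fiber of $\pi$ over $\tau$. The equations for a vector $y$ supported in $\rho$ say that $\sum_i y_i=1$, that the representatives have equal costs, and that the $G_i$ agree on the members of $\rho$ within each fiber. This is a square linear system which depends continuously on $\varepsilon$. At $\varepsilon=0$, the first two conditions say that $x=\xi^\tau$, and then all neurons outside $\pi^{-1}(\tau)$ have strictly larger cost. So it suffices to show that the system at $\varepsilon=0$ has a unique solution, that this solution is positive on $\rho$, and that within each fiber over $\tau$ the neurons outside $\rho$ have strictly larger $G_i$.

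Suppose first that $w\ne n$. If $n\in\tau$, the equations divide $x_n$ equally among the members of $\rho\cap\{n,r\}$, and a member of $\{n,r\}\setminus\rho$ has the larger $G_i$. This determines $y_r$, which is zero if $r\notin\rho$. If $w\in\tau$, put $\kappa=K\gamma(\xi^\tau)+Ky_r$. As $(y_w,y_q)$ moves from $(x_w,0)$ to $(0,x_w)$, the value of $G_q$ decreases linearly from $\kappa-x_w$ to $\kappa-Lx_w<0$. This settles the case $w\notin\rho$. If $w\in\rho$, then $\tau\ne[n]$ or $r\in\rho$, because $\rho\notin\{[n],[n+1]\}$. By the choice of $K$, we then have $\kappa>1\ge x_w$. So $G_q$ is positive at the first endpoint and has a unique zero between the endpoints. This settles both $q\notin\rho$ and $q\in\rho$.

Suppose next that $w=n$. There is nothing to check unless $n\in\tau$. In that case, put $\kappa=K\gamma(\xi^\tau)/\xi^\tau_n$. Then $0\le\kappa<L$, and $\kappa>1$ unless $\tau=[n]$. When $x=\xi^\tau$, we have
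\[
G_n=0,\qquad G_q=(\kappa-1)y_n-(L-\kappa)y_q+(\kappa+K)y_r,\qquad G_r=\delta(y_n-y_r).
\]
The unique solutions are as follows.
\[
\begin{array}{c|c|c}
\rho\cap\{n,q,r\}&(y_n,y_q,y_r)\text{ up to scaling}&\text{comparison of the }G_i\\ \hline
\{n\}&(1,0,0)&G_q,G_r>0=G_n\\
\{q\}&(0,1,0)&G_n=G_r=0>G_q\\
\{r\}&(0,0,1)&G_q>G_n=0>G_r\\
\{n,q\}&(L-\kappa,\ \kappa-1,\ 0)&G_r>0=G_n=G_q\\
\{n,r\}&(1,0,1)&G_q>0=G_n=G_r\\
\{q,r\}&(0,\ \kappa+K+\delta,\ L-\kappa)&G_n=0>G_q=G_r\\
\{n,q,r\}&(L-\kappa,\ 2\kappa+K-1,\ L-\kappa)&G_n=G_q=G_r
\end{array}
\]
Only the rows $\{n\}$ and $\{n,q\}$ require $\kappa>1$. When $\tau=[n]$, these rows correspond to the two excluded sets. Hence $\rho$ is regular for all small $\varepsilon>0$.

\emph{Admissibility.} Let $k<n$ and $i>k$. As $\varepsilon\to0$, the determinant $s_{k,i}(C')$ tends to $s_{k,\pi(i)}(C)$ if $\pi(i)>k$, and to $0$ otherwise. So $h_k(C',\mu')\to h_k(C,\mu)>0$.

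It remains to treat $k=n$ and $k=n+1$. The vector $\mathrm{adj}(C)\one$ gives all neurons the same cost, so it equals $d\xi$ for some $d$. Its last coordinate is $s_{n-1,n}(C)=h_{n-1}(C,\mu)/\mu_n>0$, so $d>0$. For every row vector $a$, it follows that
\[
\det\begin{pmatrix}C&\one\\ a&0\end{pmatrix}=-a\,\mathrm{adj}(C)\one=-d\,a\xi .
\]
By subtracting row $w$ from row $q$, or row $n$ from row $r$, and using $\gamma(\xi)=0$, we obtain
\[
s_{n,q}(C')=\varepsilon d\xi_w,\qquad s_{n,r}(C')=-\varepsilon\delta d\xi_n .
\]
Thus $h_n(C',\mu')>0$ by the choice of $\delta$. To compute $s_{n+1,r}(C')$, perform both row operations, and then subtract column $w$ from column $q$. Column $q$ becomes $(0,\dots,0,\varepsilon(1-L),-\varepsilon\delta\iota)^T$, where $\iota=1$ if $w=n$ and $\iota=0$ otherwise. Expanding along this column gives
\[
s_{n+1,r}(C')=\varepsilon(1-L)\,s_{n,r}(C')+\varepsilon\delta\iota\,s_{n,q}(C')>0 .
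\]
So $h_{n+1}(C',\mu')>0$ as well.
\end{proof}

\subsection*{Odd sizes}
We claim that for every odd $n$ and all positive weights $\mu$, there is a $\mu$-admissible matrix for which every nonempty set other than $[1],\dots,[n-1]$ is regular. For $n=1$, take $C=(0)$. To pass from $n$ to $n+2$, apply Lemma~\ref{lem:split} with $w=n$. The old exceptions do not contain $n$, so each is the image under $\pi$ only of itself. The only new exceptions are $[n]$ and $[n+1]$, which proves the claim. Lemma~\ref{lem:realize} now gives $M(n)\ge2^n-n$.

\subsection*{Even sizes}
For even $n$, we start from a different matrix.

\begin{lemma}\label{lem:base}
Let $a\ge1$ be odd, and let $\mu$ be positive weights on $[a+1]$. There is a $\mu$-admissible matrix for which $\tau\cup\{a+1\}$ is regular for every nonempty $\tau\subseteq[a]$.
\end{lemma}

\begin{proof}
For small $\theta>0$, let $(c_1,\dots,c_a)=(\theta,\theta^3,\theta^2,\theta^5,\theta^4,\dots,\theta^a,\theta^{a-1})$, with just $c_1=\theta$ if $a=1$. Define $C$ by
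\[
(Cx)_i=c_i\Bigl(2\sum_{j=1}^ax_j-x_i-x_{a+1}\Bigr)\quad(i\le a),\qquad(Cx)_{a+1}=0 .
\]
On $\tau\cup\{a+1\}$, equality of costs forces $x_i=x_{a+1}/(2|\tau|-1)$ for all $i\in\tau$. Each $i\in[a]\setminus\tau$ then has cost $c_ix_{a+1}/(2|\tau|-1)>0$, so the set is regular.

For $1\le k\le a$, we have $\det C_{[k]}=(-1)^{k-1}(2k-1)c_1\cdots c_k$, and the Schur complement formula gives
\[
h_k(C,\mu)=\det C_{[k]}\cdot\Bigl(\sum_{i=k+1}^{a+1}\mu_i-\frac2{2k-1}\sum_{j\le k<i\le a}\mu_i\frac{c_i}{c_j}\Bigr).
\]
Let $\theta\to0$. If $k$ is odd, every ratio in the last sum tends to $0$. If $k$ is even, that sum contains the term $\mu_{k+1}/\theta$ and tends to infinity. In both cases $h_k(C,\mu)>0$ for small $\theta$. Finally, $h_0(C,\mu)>0$ always holds.
\end{proof}

Let $n=2m$, and let $a$ be the largest odd number with $a\le m$. Start with Lemma~\ref{lem:base}, and call $[a]$ the left side and $\{a+1\}$ the right side. We apply Lemma~\ref{lem:split} until there are $n$ neurons, always placing a new neuron $i$ on the same side as $\pi(i)$. If $m$ is even, the first application uses $w=1$, which adds one neuron to each side. In every other application, $w$ is the last neuron, which adds two neurons to the right side. At the end, both sides have $m$ neurons. The maps $\pi$ are known in advance, so we can choose the weights at every stage to make the final weights equal to $\one$.

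At the stage with $N$ neurons, every set that meets both sides is regular, except possibly for the sets $[k]$ with $a+1\le k<N$. This follows by induction. A set meets both sides exactly when its image under $\pi$ does. There are no exceptions before the step with $w=1$, and in the other steps no exception contains the neuron being copied, so each step adds only two exceptions. The final number of exceptions is $n-a-1=2\lfloor m/2\rfloor$. By Lemma~\ref{lem:realize},
\[
M(2m)\ge(2^m-1)^2-2\lfloor m/2\rfloor .
\]

Together with Propositions~\ref{prop:levels} and~\ref{prop:even}, the two constructions prove our main result.

\begin{theorem}\label{thm:main}
Let $\sigma$ be a stable support of size $n$ in a nondegenerate competitive TLN. The number of fixed point supports $\tau\subseteq\sigma$ is at most $2^n-n$ if $n$ is odd, and at most $(2^{n/2}-1)^2-2\lfloor n/4\rfloor$ if $n$ is even. For every $n\ge1$, equality holds with $\sigma=[n]$ and $b=\one$ on a nonempty open subset of the $n\times n$ weight matrices with zero diagonal and negative off-diagonal entries.
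\end{theorem}

\section{Combinatorial TLNs}\label{sec:ctln}
The combinatorial TLN (CTLN) of a directed graph has $b=\theta\one$ and $W_{ii}=0$. For $i\ne j$, it has $W_{ij}=-1+\varepsilon$ if $j\to i$, and $W_{ij}=-1-\delta$ otherwise. Here $\theta,\delta>0$ and $0<\varepsilon<\delta/(\delta+1)$. A bidirectional clique is \emph{target-free} if no outside vertex receives an edge from all of its members. Such a clique is a stable support \cite{cgm0}, so Theorem~\ref{thm:twisted} gives a bound that can be read from the graph. The equality case shows that Theorem~\ref{thm:twisted} is sharp for every $n\ge2$.

\begin{corollary}
If the graph of a nondegenerate CTLN on $n$ neurons has a nonempty target-free clique of even size, then the network has at most $(2^{\lfloor n/2\rfloor}-1)(2^{\lceil n/2\rceil}-1)$ fixed points. Equality holds for the balanced complete bipartite graph with bidirectional edges.
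\end{corollary}

\begin{proof}
Only the last statement needs proof. Every edge of this graph is a target-free clique. Let $\tau$ have $k\ge1$ vertices on one side and $l\ge1$ on the other. Spread total activities $X$ and $Y$ uniformly over these two parts of $\tau$. The equations $A_\tau x_\tau=\theta\one$ become
\[
\bigl(1+\delta-\tfrac\delta k\bigr)X+(1-\varepsilon)Y=\theta,\qquad
(1-\varepsilon)X+\bigl(1+\delta-\tfrac\delta l\bigr)Y=\theta .
\]
Both diagonal coefficients exceed $1-\varepsilon$, so there is a unique solution, and it is positive. An inactive neuron receives net input $-\delta X/k$ or $-\delta Y/l$. Hence every set that meets both sides is in $\FP$.

The remaining eigenvalues of $A_\tau$ equal $-\delta$, so $A_\tau$ is invertible. For a nonempty set $\tau$ within one side, $A_\tau=(1+\delta)J-\delta I$ is invertible and $A_\tau^{-1}\one>0$. So the network is nondegenerate, and it attains the bound.
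\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined how much of the minimality conjecture survives in nondegenerate competitive TLNs. A stable support of odd size need only rule out one subset of each smaller size. A stable support of even size $n$ must rule out $2^{n/2+1}-2+2\lfloor n/4\rfloor$ nonempty subsets, and need not rule out more. The contrast between two and three neurons in \cite{g} is therefore the first instance of a dependence on parity which persists at all sizes.

Several questions remain. Our extremal networks form open sets, but they use widely separated scales, and the stable fixed point has very slow modes. How large can the count be if the weights are bounded and the decay rate is bounded below? It would also be interesting to find the analogue of $M(n)$ for CTLNs, where stable supports that are not cliques are now known to exist \cite{g6}. Finally, we have counted stable and unstable fixed points together. Our results do not determine the exact maximum number of \emph{stable} supports inside a stable support.

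\end{document}
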